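# Heterogeneous Statistics without a Pilot: Exact Minimax Limits of Non-Adaptive Linear Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma, Xu and Li combine $K$ random-walk statistics of one social network. Their benchmark strategies attain the arithmetic mean of the $K$ asymptotic variances, and they run a pilot to do better. We determine how much better one can do without a pilot. We consider walks with uniform stationary distribution and *blind* strategies, whose schedule and linear weights do not depend on the data. Such a strategy may switch graphs, branch and randomize, and may use $o(M)$ uniform seeds out of a budget $M$. Guarantees are worst-case over networks with population variance at most $1$ and asymptotic variances at most $s_1,\dots,s_K$.

If non-reversible walks are allowed, every blind strategy is dominated by a mixture estimator of Wang et al. When the $s_k$ are known only up to order, the arithmetic mean is then minimax. If the walks are reversible, $K\ge2$ and every $s_k>1$, the minimax value is instead exactly

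$$\Big[\frac1K\sum_{k=1}^K\frac1{s_k+\kappa}\Big]^{-1}-\kappa,\qquad \kappa=1-\frac2K .$$

A single walker that picks its graph at random, never the same one twice in a row, meets this bound at every finite budget. In the same setting, every equally weighted blind strategy is dominated by a walker that picks its graphs by a reversible Markov chain, and we compute the guarantee of each such walker exactly.

## I. Introduction

The users of an online social network (OSN) are linked by several relations, such as friendship and shared membership, and a crawler can walk along any of them. Wang, Ma, Xu and Li [1] call a sampling method on one graph a *statistic*. They run $K$ statistics independently and combine the estimates linearly. Choosing one statistic at random (RND), or averaging all of them (AVG), gives the arithmetic mean of the asymptotic variances. An even budget split with inverse-variance weights gives the harmonic mean, and using only the best statistic gives the minimum.

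The last two options require the variances, which [1] estimates in a pilot stage. The resulting guarantee is asymptotic, and the allocation and weights are tuned to one measurement target. A crawl, however, may be too short for variance estimation, or may be released as one weighted sample for many targets. This leaves open *how far the benchmarks of [1] can be improved when neither the crawl nor the weights may depend on the data.*

We answer this question for statistics with uniform stationary distribution and strategies with $o(M)$ seeds. We judge a strategy by the variance it guarantees, given upper bounds $s_k$ on the individual asymptotic variances in units of the population variance. The answer depends on whether the walks are reversible.

- For general walks, the mixture estimators of [1] cannot be improved. Each blind strategy is dominated by one of them, for all $s$ at once. In particular, AVG is minimax (Theorem 1).
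- For reversible walks and $s_k>1$, we analyze a walker that selects its graphs by a reversible Markov chain. Its guarantee holds at every budget and needs no mixing-time assumption (Theorem 2). The guarantee is exact, and these walkers dominate all equally weighted blind strategies (Theorem 3).
- In the same setting, the non-repeating walk is minimax among blind strategies with arbitrary real weights (Theorem 4). It attains the harmonic mean for $K=2$. For $K\ge3$, no blind strategy does so unless all $s_k$ are equal.
- When the walks are reversible and none beats independent sampling, the best blind ratio to the most efficient statistic is exactly $2K-3+2/K$ (Corollary 1).

Section II fixes notation. Section III formulates the problem and solves it for general walks. Section IV treats reversible walks, and Section V builds the worst-case networks. Sections VI and VII discuss earlier work and conclude. All proofs are in the Appendix.

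## II. Unbiased Sampling on Several Graphs

A *network* consists of a finite user set $\mathcal V$, a property $f:\mathcal V\to\mathbb R$, and $K\ge2$ irreducible doubly stochastic matrices $P_1,\dots,P_K$ on $\mathcal V$. Statistic $k$ is the walk with transition matrix $P_k$. The target is the average $\bar f$ of $f$ over $\mathcal V$.

The network is *reversible* if every $P_k$ is symmetric. Examples are Metropolis–Hastings walks with uniform target on arbitrary connected graphs, and simple random walks on connected regular graphs, with or without uniform restarts.

Norms and inner products on $\mathcal V$ refer to the uniform distribution. Put $g=f-\bar f$, so that $\|g\|^2$ is the population variance. Let $\psi_k$ be the mean-zero solution of $(I-P_k)\psi_k=g$. The asymptotic variance of statistic $k$ is given by the standard formula

$$\sigma_k^2=\langle g,(I+P_k)\psi_k\rangle=\|\psi_k\|^2-\|P_k\psi_k\|^2. \tag{1}$$

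A *mixture estimator* runs the statistics independently, gives statistic $k$ a fraction $a_k$ of the budget, and gives its sample mean the weight $\omega_k$. Here $\sum_ka_k=\sum_k\omega_k=1$, and $\omega_k=0$ whenever $a_k=0$. By [1, Theorem 1], its asymptotic variance is

$$\sum_{k:\,a_k>0}\frac{\omega_k^2}{a_k}\,\sigma_k^2. \tag{2}$$

## III. Blind Mixture Sampling Problem

### A. Blind Strategies and Their Guarantees

A *plan* with budget $M$ is a rooted forest on $M$ vertices. Each non-root vertex $v$ has a parent $v^-$ and a label $k(v)\in\{1,\dots,K\}$. Each vertex has a real weight $w_v$, and $\sum_vw_v=1$.

To execute a plan, draw an independent uniform user $X_v$ at each root. At every other vertex, draw $X_v$ from $P_{k(v)}(X_{v^-},\cdot)$ using fresh randomness. The estimator

$$\hat f=\sum_vw_vf(X_v)$$

is unbiased, because every $X_v$ is uniform.

A *blind strategy* $\mathcal S$ specifies, for each $M$, a random plan with at most $q(M)=o(M)$ roots. The plan is drawn before sampling starts. The strategy is *equally weighted* if $w_v=1/M$ for all $v$. Its asymptotic variance on a network is

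$$\varsigma(\mathcal S)=\limsup_{M\to\infty}M\operatorname{Var}(\hat f).$$

All mixture estimators are blind, as are RND and snowball sampling with replacement along a prescribed tree. On regular graphs, so are multigraph sampling [2] and frontier sampling [3] with a fixed number of walkers.

For a *profile* $s\in(0,\infty)^K$, let $\mathcal G(s)$ be the set of networks with

$$\|g\|^2\le1\quad\text{and}\quad\sigma_k^2\le s_k\ \text{ for all }k.$$

Let $\mathcal R(s)$ be its subset of reversible networks. The *guarantees* of a strategy are

$$W_{\mathcal G}(\mathcal S;s)=\sup_{\mathcal G(s)}\varsigma(\mathcal S),\qquad W_{\mathcal R}(\mathcal S;s)=\sup_{\mathcal R(s)}\varsigma(\mathcal S).$$

To model ignorance of which statistic is efficient, we also maximize over the rearrangements $s^\tau$ of $s$, where $\tau$ ranges over permutations. The strategy may depend on the unordered profile.

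### B. Optimality of Mixture Estimators for General Walks

**Theorem 1.** *Let $\mathcal S$ be a blind strategy whose guarantee $W_{\mathcal G}$ is finite for some profile. There is a mixture estimator $(a,\omega)$ such that*

$$W_{\mathcal G}(\mathcal S;s)\ \ge\sum_{k:\,a_k>0}\frac{\omega_k^2}{a_k}\,s_k\qquad\text{for all }s\in(0,\infty)^K .$$

*Consequently, for every such $s$,*

$$\min_{\mathcal S}\max_\tau W_{\mathcal G}(\mathcal S;s^\tau)=\frac1K\sum_{k=1}^Ks_k,$$

*and AVG attains the minimum.*

Theorem 1 says that switching, branching and reweighting give no better guarantee than (2). The framework of [1] makes no reversibility assumption, and in that generality its estimators are the right ones. We next show that reversibility changes the answer.

## IV. Switching Framework for Reversible Statistics

### A. Switching Walks

A *switching matrix* is a symmetric nonnegative $K\times K$ matrix $p$ whose entries sum to one. Put $a_k=\sum_jp_{kj}$.

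The *switching walk* $\mathcal S_p$ starts at a uniform user and takes its first step with statistic $k$ with probability $a_k$. After a step with statistic $i$, it takes the next step with statistic $j$ with probability $p_{ij}/a_i$. It returns the plain average of its $M$ samples.

For $s\in(1,\infty)^K$, define

$$\Phi(p;s)=1+\max_{x\in\mathbb R^K}\Big\{2\sum_ka_kx_k-\frac14\sum_{i,j}p_{ij}(x_i-x_j)^2-\sum_k\frac{a_kx_k^2}{s_k-1}\Big\}. \tag{3}$$

Also define the shifted harmonic mean

$$H_\kappa(s)=\Big[\frac1K\sum_k\frac1{s_k+\kappa}\Big]^{-1}-\kappa .$$

It equals the harmonic mean at $\kappa=0$ and tends to the arithmetic mean as $\kappa\to\infty$.

**Theorem 2.** *Let $s\in(1,\infty)^K$. On every network in $\mathcal R(s)$ and for every $M\ge2$, the switching walk satisfies*

$$\operatorname{Var}(\hat f)\le\Phi(p;s)/M .$$

*If $p_{ij}=\frac{\rho}{K}\mathbf 1_{\{i=j\}}+\frac{1-\rho}{K^2}$ with $-\frac1{K-1}\le\rho<1$, then $\Phi(p;s)=H_\kappa(s)$ with $\kappa=\frac{1+\rho}{1-\rho}$.*

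Theorem 2 shows that a switching walk discounts inefficient statistics without identifying them. The limit $\rho=1$ is RND. The case $\rho=0$ is multigraph sampling with an independent uniform choice of graph.

The other end, $\rho=-1/(K-1)$, is the *non-repeating walk*: each step uses a uniformly chosen statistic other than the previous one. It has $\kappa=1-2/K$.

### B. Asymptotic Optimality of Switching Walks

One might expect a more regular schedule, such as round robin, to beat a Markov schedule. In the worst case it cannot.

**Theorem 3.** *For every equally weighted blind strategy $\mathcal S$ there is a switching matrix $p$ such that*

$$W_{\mathcal R}(\mathcal S;s)\ge\Phi(p;s)\qquad\text{for all }s\in(1,\infty)^K .$$

*If $\mathcal S$ uses a single path and the expected frequencies of consecutive label pairs converge, then $p$ can be taken to be their symmetrized limit. In particular, $W_{\mathcal R}(\mathcal S_p;s)=\Phi(p;s)$.*

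Theorem 3 reduces the design of equally weighted blind strategies to the choice of one $K\times K$ matrix. The function $\Phi$ is convex in $p$, being a maximum of affine functions. Minimizing the guarantee over a set of plausible profiles, or on average under a prior, is therefore a convex program.

### C. The Optimal Switching Rule

We now allow arbitrary weights again.

**Theorem 4.** *For every $s\in(1,\infty)^K$,*

$$\min_{\mathcal S}\max_\tau W_{\mathcal R}(\mathcal S;s^\tau)=H_{1-2/K}(s),$$

*where the minimum is over all blind strategies. The non-repeating walk attains it.*

Theorem 4 identifies one strategy that is optimal for all these profiles simultaneously. To compare it with the inverse-variance weights of [1], note that Cauchy–Schwarz gives

$$H_\kappa(s)=\min_{c:\ \sum_kc_k=K}\ \frac1K\sum_k\big[c_k^2s_k+\kappa(c_k-1)^2\big].$$

Hence $H_\kappa>H_0$ for $\kappa>0$, unless all $s_k$ are equal. Taking $c_k\propto1/s_k$ and using $\sum_kc_k^2\le K^2$ gives

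$$H_{1-2/K}(s)\le H_0(s)+(K-1)(K-2)/K .$$

With four statistics, as in the experiments of [1], the non-repeating walk therefore comes within $1.5$ population variances of the oracle weights at an even split. The table shows the values for $s=(2,10,10,100)$.

| Strategy | $\kappa$ | Guarantee |
|---|---|---|
| AVG or RND | $\infty$ | 30.5 |
| Multigraph sampling | $1$ | 6.62 |
| Non-repeating walk (minimax) | $1/2$ | 6.16 |
| Even split with oracle weights | $0$ | 5.63 |

**Corollary 1.** *Consider the reversible networks with $\sigma_k^2\ge\|g\|^2>0$ for all $k$. The smallest $C$ for which some blind strategy has $\varsigma\le C\min_k\sigma_k^2$ on all of them is*

$$C=2K-3+2/K .$$

*For multigraph sampling the best constant is $2K-1$. For equally weighted round robin in a fixed order it is at least $(K^2+2)/3$.*

The condition $\sigma_k^2\ge\|g\|^2$ holds for every lazy walk. AVG and RND have no finite constant on this class.

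The lower bound also survives full knowledge of the network, provided that one weighted sample must serve several targets.

**Corollary 2.** *For every $s\in(1,\infty)^K$ and $\delta>0$, there are $K$ reversible statistics on one user set and $K!$ properties $f^\tau$ with the following features. Property $f^\tau$ has population variance $1$ and asymptotic variances at most $s^\tau$. Every blind strategy has $\varsigma\ge H_{1-2/K}(s)-\delta$ for at least one of these properties.*

Corollary 2 includes plans chosen from an independent pilot, as long as all targets share the same plan.

Some lower limit on the $s_k$ is needed in Theorem 4. Take $K=3$ and $s=(\epsilon,\epsilon,1)$. Alternating between a random pair of statistics guarantees at most $2\epsilon$, by (9) in the Appendix, whereas $H_{1/3}(s)\to1/9$ as $\epsilon\to0$.

## V. Worst-Case Networks

In our hard networks every statistic has one very slow mode. This mode is almost orthogonal to $f$, so its contribution to the asymptotic variance stays bounded. The slow modes of different statistics point in slightly different directions.

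### A. Construction

Fix $x\in\mathbb R^K$ and $r\in(0,\infty)^K$. Fix also an $m\times m$ matrix $B$ with $\|B\|\le1$ and spectral radius below $1$. Write $e$ for the first coordinate vector in any dimension, and put $\sigma_B^2=e^\top(I+B)(I-B)^{-1}e$.

For small $\theta>0$, choose rational numbers $\varepsilon_k=(r_k+o(1))\theta^2$. Let $O_k$ be the rotation of $\mathbb R^{m+1}$, in the plane of the first and last coordinates, that takes the last coordinate vector to $(\sin\theta x_k,0,\dots,0,\cos\theta x_k)$. Define

$$A_k=(1-\varepsilon_k)\,O_k\begin{pmatrix}B&0\\0&1\end{pmatrix}O_k^\top. \tag{4}$$

A network *realizes* these matrices if there is a map $Z:\mathcal V\to\mathbb R^{m+1}$, with mean zero and identity covariance, such that $f=e^\top Z$ and

$$\sum_{u'}P_k(u,u')Z(u')=A_kZ(u)\qquad\text{for all }u,k.$$

**Lemma 1.** *A realizing network has $\|g\|=1$, and as $\theta\to0$,*

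$$\sigma_k^2\to\sigma_B^2+2x_k^2/r_k. \tag{5}$$

*(i) If $m=1$, $B=0$ and $x$ is rational, then reversible realizing networks exist for arbitrarily small $\theta$. They have $\sigma_k^2\ge1$, and they can be taken to be simple random walks on connected regular simple graphs.*

*(ii) If $m=2$, then realizing networks exist for every small $\theta$.*

The network in (i) is explicit. Let $D$ be a common denominator of the $x_k$. The users are $\mathbb Z_N$, and $f(u)=\sqrt2\sin(2\pi u/N)$. Statistic $k$ restarts uniformly with probability $\varepsilon_k$. Otherwise it stays at $u$ or moves to $Dx_k-u$, with equal probabilities. Thus lazy walks with restarts on $K$ matchings already give the lower bounds of Theorems 3 and 4.

### B. A Lower Bound for Every Plan

Attach a vector $\beta_v\in\mathbb R^m$ and a number $\zeta_v$ to each vertex of a plan, and write $\alpha_v=e^\top\beta_v$. For a non-root vertex $v$ with label $k$, put

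$$\eta_v=\beta_v-x_ke-B(\beta_{v^-}-x_ke),\qquad \Delta_v=x_k(\alpha_v-\alpha_{v^-})+\zeta_v-\zeta_{v^-}.$$

**Lemma 2.** *Fix $B,x,r$ and $L,\delta>0$. For all sufficiently small $\theta$, the following holds on every realizing network. Take any deterministic plan with $M$ vertices and $q$ roots, and any choice with $|\beta_v|,|\zeta_v|\le L$. If $B=0$, or if all $\eta_v=0$, then*

$$M\operatorname{Var}(\hat f)\ge2\sum_vw_v\alpha_v-\frac1M\sum_{v\text{ non-root}}\Big[|\eta_v|^2+\frac{(r_{k(v)}+\Delta_v)^2}{2r_{k(v)}}\Big]-\delta-\frac{2q}{M\theta^2}. \tag{6}$$

Lemma 2 turns each lower bound into a choice of $\beta$ and $\zeta$. For reversible walks we take $B=0$, and each switch of graph contributes to $|\eta_v|^2$. This produces the middle term of (3). For general walks we let $B$ be a slow damped oscillator. Then $\eta$ can be made to vanish, so the benefit of switching disappears.

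## VI. Related Work

*Combining samplers.* Wang et al. [1] introduced the mixture problem and the benchmarks studied here. Gjoka et al. [2] proposed walking on the union of the relation graphs, which for regular graphs of equal degree is our case $\rho=0$. Neufeld et al. [4] allocate a budget among independent Monte Carlo estimators by bandit algorithms, and Shaloudegi and György [5] extend that approach to Markov chains. These two methods, like the pilot of [1], learn from the samples and are not blind.

*Scan orders.* The closest mathematical work compares update orders in Markov chain Monte Carlo. Greenwood, McKeague and Wefelmeyer [6] compute asymptotic variances and information bounds for deterministic and random Gibbs sweeps. Andrieu [7] proves that alternating two reversible kernels is never worse than choosing between them at random. Our upper bound for two statistics is close to these results.

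Maire, Douc and Olsson [8] order chains that alternate two reversible kernels. Applied to pairs (user, label), and under its summability condition, their theorem already shows that avoiding repeats improves on independent choices. The principle goes back to the non-backtracking chains of Neal [9], which Lee, Xu and Eun [10] brought to graph sampling.

For more kernels, systematic and random scans have been compared in mixing time [11], [12], and in asymptotic variance up to factors involving spectral gaps [13]. These works compare particular schedules. We know of no earlier result that optimizes over all schedules in terms of the individual asymptotic variances.

*Proof techniques.* Theorem 2 uses the forward–backward martingale method of Lyons and Zheng [14], applied to both the user and the label. The first step of Lemma 2 is the covariance inequality behind the Gauss–Markov and Cramér–Rao bounds.

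## VII. Conclusions

For statistics with uniform stationary distribution, we found how far blind strategies can improve the benchmarks of [1]. If non-reversible walks are allowed, their guarantees cannot be improved at all. For reversible walks with $s_k>1$, the arithmetic mean can be lowered to exactly $H_{1-2/K}$.

Three cases remain open: Theorem 3 with unequal weights, Theorem 4 with some $s_k<1$, and switching among degree-reweighted walks whose stationary distributions differ.

## Appendix

Since $\hat f$ is unbiased for every plan, its variance under a random plan is the expectation of its variance given the plan. We use this without further comment.

**Proof of Lemma 1:** In a realizing network, $\|g\|=1$ and $\langle g,P_k^tg\rangle=e^\top A_k^te$. With $\lambda_k=1-\varepsilon_k$, equations (1) and (4) give

$$\sigma_k^2=\cos^2(\theta x_k)\,e^\top(I+\lambda_kB)(I-\lambda_kB)^{-1}e+\sin^2(\theta x_k)\,\frac{2-\varepsilon_k}{\varepsilon_k}.$$

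This implies (5). It also implies $\sigma_k^2\ge1$ when $B=0$.

(i) Take the network on $\mathbb Z_N$ from Section V, with $N\ge3$ and $\theta=\pi D/N$. Its matrices are symmetric and have positive entries. Put $\varphi=2\pi u/N$ and $Z=\sqrt2(\sin\varphi,\cos\varphi)^\top$. This map has mean zero and identity covariance.

The move $u\mapsto Dx_k-u$ sends $\varphi$ to $2\theta x_k-\varphi$. The average of $Z$ over these two angles is $n_kn_k^\top Z$, where $n_k=(\sin\theta x_k,\cos\theta x_k)^\top$. So the network realizes $A_k=\lambda_kn_kn_k^\top$, which is (4).

To obtain simple graphs, write $P_k(u,u')=d_k(u,u')/d$ with integers $d_k(u,u')\ge2$. Replace each user by a group of $2d$ copies with the same value of $Z$. In graph $k$, join distinct groups $u,u'$ by a $d_k(u,u')$-regular bipartite graph. Inside group $u$, place a connected $d_k(u,u)$-regular graph. The result is connected and $d$-regular, and its simple random walk moves between groups according to $P_k$.

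(ii) Choose $t>0$ with $\|A_k\|\le1-t$ for all $k$, and put $A_k'=A_k/(1-t)$. Then $A_k'$ is the mean of a random orthogonal matrix $U_k$. To see this, replace each singular value of $A_k'$ by a random sign with that mean.

Partition the sphere of radius $\sqrt3$ in $\mathbb R^3$ into $N$ cells of equal area, with diameters tending to zero as $N$ grows. The cells are the users. Their centroids have mean zero and covariance $I+o(1)$. Multiplying by the inverse square root of this covariance gives a map $Z$ with identity covariance. Each $Z(u)$ is within $o(1)$ of every point of cell $u$.

Let $Q_k(u,u')$ be the probability that $U_k$ sends a uniform point of cell $u$ into cell $u'$. This matrix is doubly stochastic. The errors

$$b_k(u)=\sum_{u'}Q_k(u,u')Z(u')-A_k'Z(u)$$

are uniformly $o(1)$ and sum to zero over $u$. Define

$$P_k(u,u')=(1-t)Q_k(u,u')+\frac{t-(1-t)\,b_k(u)^\top Z(u')}{N}.$$

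For large $N$ all entries are positive. Rows sum to one because $\sum_{u'}Z(u')=0$, and columns sum to one because $\sum_ub_k(u)=0$. Finally,

$$\sum_{u'}P_k(u,u')Z(u')=(1-t)\big(A_k'Z(u)+b_k(u)\big)-(1-t)b_k(u)=A_kZ(u).\qquad\blacksquare$$

**Proof of Lemma 2:** Put $h_v=(\beta_v,\ \theta^{-1}+\theta\zeta_v)\in\mathbb R^{m+1}$. For a non-root vertex $v$ with label $k$, define

$$\xi_v=Z(X_v)-A_kZ(X_{v^-}),\qquad z_v=h_v-A_kh_{v^-},\qquad C_v=I-A_kA_k^\top .$$

For a root, define $\xi_v=Z(X_v)$, $z_v=h_v$ and $C_v=I$.

Order the vertices so that parents come first. The $\xi_v$ are then martingale differences with covariances $C_v$. Let $Y=\sum_vz_v^\top C_v^{-1}\xi_v$. Then $\mathbb E[Y\xi_v]=z_v$, and induction from the roots gives $\mathbb E[YZ(X_v)]=h_v$. Since $\bar f=0$, expanding $\mathbb E(\hat f-Y/M)^2\ge0$ yields

$$M\operatorname{Var}(\hat f)\ge2\sum_vw_v\alpha_v-\frac1M\sum_vz_v^\top C_v^{-1}z_v. \tag{7}$$

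For small $\theta$, each root contributes at most $2\theta^{-2}$ to the last sum. For the other vertices we work in the frame $O_k$. All error terms below are uniform over $|\beta|,|\zeta|\le L$. Taylor expansion gives

$$O_k^\top h_v=\Big(\beta_v-x_ke+O(\theta^2),\ \ \theta^{-1}+\theta\big(x_k\alpha_v+\zeta_v-\tfrac12x_k^2\big)+O(\theta^3)\Big),$$

and the same holds for $h_{v^-}$. Therefore

$$O_k^\top z_v=\big(\eta_v+O(\theta^2),\ \ \theta(r_k+\Delta_v+o(1))\big).$$

The matrix $O_k^\top C_vO_k$ is block diagonal, with blocks $I-\lambda_k^2BB^\top$ and $1-\lambda_k^2=(2r_k+o(1))\theta^2$. The second block contributes $(r_k+\Delta_v)^2/(2r_k)+o(1)$.

If $B=0$, the first block contributes $|\eta_v|^2+o(1)$. If $\eta_v=0$, it contributes $O(\theta^4)/(1-\lambda_k^2)=o(1)$, because $\|B\|\le1$. Substituting in (7) proves (6). $\blacksquare$

**Proof of Theorem 1:** *Step 1: the weights are bounded.* Every class $\mathcal G(s)$ contains a network with $g\ne0$ in which all statistics resample uniformly. On it, $\operatorname{Var}(\hat f)=\|g\|^2\,\mathbb E\sum_vw_v^2$. The finiteness assumption and Cauchy–Schwarz therefore give

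$$\limsup_M\mathbb E\sum_v|w_v|\le\limsup_M\Big(M\,\mathbb E\sum_vw_v^2\Big)^{1/2}<\infty .$$

*Step 2: the oscillator.* For $0<\gamma\le1$, let

$$G=\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad B=(I-\gamma G)(I+\gamma G)^{-1}.$$

Since $z^\top Gz=z_1^2\ge0$, we have $\|B\|\le1$. Also $(I+B)(I-B)^{-1}=(\gamma G)^{-1}$, whose top left entry is zero. Hence $\sigma_B^2=0$.

The eigenvalues of $G$ are $\exp(\pm\mathrm i\pi/3)$. So $B$ is diagonal in a complex basis independent of $\gamma$, and its eigenvalues have squared modulus

$$\frac{1-\gamma+\gamma^2}{1+\gamma+\gamma^2}\le1-\frac{2\gamma}3 .$$

With $C$ denoting absolute constants, it follows that $\sum_{n\ge0}\|B^n\|\le C/\gamma$. Also $\|I-B\|\le C\gamma$.

*Step 3: the choice of $\beta$ and $\zeta$.* Put $\zeta_v=0$ everywhere and $\beta_v=x_1e$ at the roots. At the other vertices put

$$\beta_v=B\beta_{v^-}+x_{k(v)}(I-B)e .$$

Then $\eta_v=0$. Step 2 gives $|\beta_v|\le C\|x\|_\infty$ and $|\beta_v-\beta_{v^-}|\le C\gamma\|x\|_\infty$. Hence $|\Delta_v|\le C\gamma\|x\|_\infty^2$.

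By linearity, $\alpha_v=\sum_k\phi_{vk}x_k$, where the coefficients depend only on $\gamma$ and the plan and satisfy $|\phi_{vk}|\le C$. If all $x_k=1$, then all $\beta_v=e$. Thus $\sum_k\phi_{vk}=1$.

*Step 4: limits.* Consider the vectors with entries

$$\frac1M\,\mathbb E\,\#\{v:k(v)=k\}\qquad\text{and}\qquad\mathbb E\sum_vw_v\phi_{vk}.$$

By Step 1, for each $\gamma$ they converge along a subsequence of budgets to a pair $(a^\gamma,\omega^\gamma)$, bounded uniformly in $\gamma$. Let $(a,\omega)$ be a limit point of these pairs as $\gamma\to0$. Both $a$ and $\omega$ sum to one, and neither depends on $s$, $x$ or $r$.

Now fix $s$ and $x$, and choose $r_k>2x_k^2/s_k$. By Lemma 1, for each $\gamma$ and all small $\theta$ there is a realizing network in $\mathcal G(s)$. Take expectations in (6), let $M\to\infty$ along the subsequence, and then let $\delta\to0$. This gives

$$W_{\mathcal G}(\mathcal S;s)\ge2\sum_k\omega_k^\gamma x_k-\frac12\sum_ka_k^\gamma r_k-O(\gamma),$$

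with a constant depending only on $x$ and $r$. Let $\gamma\to0$ and then $r_k\downarrow2x_k^2/s_k$. We obtain

$$W_{\mathcal G}(\mathcal S;s)\ge\sum_k\big(2\omega_kx_k-a_kx_k^2/s_k\big)\qquad\text{for all }x\text{ and }s.$$

The left side is finite for some $s$, which forces $\omega_k=0$ whenever $a_k=0$. Maximizing over $x$ proves the first claim.

Averaging that claim over the rearrangements of $s$ gives $\big(\frac1K\sum_ks_k\big)\sum_k\omega_k^2/a_k$. The second factor is at least $1$ by Cauchy–Schwarz. AVG attains $\frac1K\sum_ks_k$ by (2). $\blacksquare$

**Proof of Theorem 2:** Discard the labels with $a_k=0$. Put $T_{ij}=p_{ij}/a_i$ and $\langle x,y\rangle_a=\sum_ka_kx_ky_k$. The matrix $T$ is self-adjoint for this inner product. For an arbitrary $x$, set

$$y=\tfrac12(I-T)x,\qquad c=\mathbf 1-y .$$

Note that $\langle y,\mathbf 1\rangle_a=0$.

Let $n=M-1$ and write the trajectory as $(X_0,k_1,X_1,\dots,k_n,X_n)$. Its law is invariant under reversal, because $p$ and all $P_k$ are symmetric. Define

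$$F=(1+y_{k_1})g(X_0)+\sum_{t=1}^nc_{k_t}\big[\psi_{k_t}(X_t)-(P_{k_t}\psi_{k_t})(X_{t-1})\big]+\frac12\sum_{t=1}^{n-1}\big[x_{k_{t+1}}-(Tx)_{k_t}\big]g(X_t).$$

Let $\tilde F$ be the same function of the reversed trajectory.

In $F+\tilde F$, step $t$ contributes $c_{k_t}[g(X_{t-1})+g(X_t)]$. The label transition at $X_t$ contributes $(y_{k_t}+y_{k_{t+1}})g(X_t)$. Since $c+y=\mathbf 1$, every $g(X_t)$ has total coefficient $2$, including the two endpoints. Hence

$$\sum_{t=0}^ng(X_t)=\tfrac12(F+\tilde F),\qquad\text{and so}\qquad M^2\operatorname{Var}(\hat f)\le\mathbb EF^2. \tag{8}$$

Reveal the variables in the order $(X_0,k_1),X_1,k_2,X_2,\dots$. The terms of $F$ are then martingale differences. Each $X_t$ is uniform given the labels, and $\|\mathbf 1+y\|_a=\|c\|_a$. Using (1), we get

$$M^2\operatorname{Var}(\hat f)\le\|c\|_a^2\|g\|^2+n\sum_ka_kc_k^2\sigma_k^2+\frac{n-1}4\big(\|x\|_a^2-\|Tx\|_a^2\big)\|g\|^2. \tag{9}$$

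This inequality holds on every reversible network. When two statistics alternate, its last term vanishes and $c$ is an arbitrary vector of mean one. That gives the harmonic mean for all positive profiles, as used at the end of Section IV.

Now let $x$ be the maximizer in (3). The first-order conditions say that $x_k=(s_k-1)c_k$, and they imply $\Phi=1+\langle\mathbf 1,x\rangle_a$. Therefore

$$\sum_ka_kc_k^2s_k=\|c\|_a^2+\langle c,x\rangle_a,\qquad \tfrac14\big(\|x\|_a^2-\|Tx\|_a^2\big)=\langle y,x-y\rangle_a\ge0 .$$

These two quantities sum to $\|c\|_a^2-\|y\|_a^2+\langle\mathbf 1,x\rangle_a=\Phi$. Also $\|c\|_a^2\le\sum_ka_kc_k^2s_k$, since $s_k>1$. So on $\mathcal R(s)$ the right side of (9) is at most $M\Phi$.

For the stated family of matrices, $y_k=(x_k-\bar x)/(1+\kappa)$, where $\bar x=\frac1K\sum_kx_k$. The first-order conditions become

$$c_k(s_k+\kappa)=1+\kappa+\bar x .$$

Since the $c_k$ have mean one, $\Phi=1+\bar x=H_\kappa(s)$. $\blacksquare$

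**Proof of Theorem 3:** We first prove an inequality for plans with arbitrary weights.

*Step 1: cutting the forest into chains.* Fix a deterministic plan and an integer $\ell\ge1$. Call a vertex *heavy* if its subtree has at least $\ell$ vertices, and *light* otherwise. Each heavy non-root vertex that has a heavy child selects one such child as its *heir*.

The heirs link the heavy non-root vertices into disjoint chains. Each chain ends at a heavy vertex with no heavy child. Such vertices have disjoint subtrees, so there are at most $M/\ell$ chains.

For a non-root vertex $v$, put $i(v)=k(v)$. Let $j(v)$ be the label of its heir, or $k(v)$ if it has none. For roots put $i(v)=j(v)=1$. Define

$$p_{ij}=\frac{\#\{v:(i(v),j(v))=(i,j)\}+\#\{v:(i(v),j(v))=(j,i)\}}{2M},$$

$$a_k=\sum_jp_{kj},\qquad \omega_k=\frac12\sum_vw_v\big(\mathbf 1_{\{i(v)=k\}}+\mathbf 1_{\{j(v)=k\}}\big).$$

Then $p$ is a switching matrix and $\sum_k\omega_k=1$. For any $b\in\mathbb R^K$, telescoping along the chains gives

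$$\Big|\sum_v\big(b_{j(v)}-b_{i(v)}\big)\Big|\le2\|b\|_\infty M/\ell. \tag{10}$$

*Step 2: the choice of $\beta$ and $\zeta$.* Fix a rational $x$ and numbers $r_k>2x_k^2/(s_k-1)$. Take $m=1$ and $B=0$, so that $\sigma_B^2=1$. By Lemma 1(i), there are realizing networks in $\mathcal R(s)$ for arbitrarily small $\theta$. Below, $C$ depends only on $x$ and $r$.

At every vertex put

$$\beta_v=\alpha_v=1+\tfrac12\big(x_{i(v)}+x_{j(v)}\big).$$

At roots and heavy vertices put $\zeta_v=-\frac12x_{i(v)}x_{j(v)}$. At light non-root vertices define $\zeta_v$ recursively by $\Delta_v=0$. Such a vertex lies fewer than $\ell$ steps below a root or a heavy vertex. Hence $|\beta_v|,|\zeta_v|\le C\ell$, uniformly in the plan.

Suppose $v$ is the heir of $u$, and let $k=j(u)=i(v)$. Then

$$\Delta_v=\tfrac12x_k\big(x_{j(v)}-x_{i(u)}\big)-\tfrac12x_kx_{j(v)}+\tfrac12x_{i(u)}x_k=0 .$$

So $\Delta_v$ can be nonzero only at the first vertex of a chain. There $v$ and its parent are both heavy, and $|\Delta_v|\le C$. Finally,

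$$\eta_v^2=1+\big(x_{j(v)}-x_{i(v)}\big)+\tfrac14\big(x_{j(v)}-x_{i(v)}\big)^2 .$$

Apply Lemma 2 with $L=C\ell$ and $\delta=1/\ell$, and use (10) with $b=x$ and with $b=r$. For a suitable $\theta$, which does not depend on the plan, we obtain

$$M\operatorname{Var}(\hat f)\ge1+2\sum_k\omega_kx_k-\frac14\sum_{i,j}p_{ij}(x_i-x_j)^2-\frac12\sum_ka_kr_k-\frac C\ell-\frac{2q}{M\theta^2}. \tag{11}$$

*Step 3: limits.* For an equally weighted plan, $\omega=a$. For each $\ell$, choose a subsequence of budgets along which $\mathbb Ep$ converges, say to $p^\ell$. From now on let $p$ be a limit point of $p^\ell$ as $\ell\to\infty$. These choices do not depend on $s$, $x$ or $r$.

Take expectations in (11). Let $M\to\infty$ and then $\ell\to\infty$ along the chosen subsequences, and finally let $r_k\downarrow2x_k^2/(s_k-1)$. It follows that $W_{\mathcal R}(\mathcal S;s)$ is at least $1$ plus the expression in braces in (3), for every rational $x$. By continuity, $W_{\mathcal R}(\mathcal S;s)\ge\Phi(p;s)$.

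On a single path, all but at most $\ell+1$ vertices have the next vertex as heir. Hence every $p^\ell$ equals the symmetrized limit of the pair frequencies, when that limit exists. For $\mathcal S_p$ the limit is $p$ itself, and Theorem 2 gives equality. $\blacksquare$

**Proof of Theorem 4:** The upper bound is Theorem 2, since $H_\kappa$ is symmetric in $s$.

For the lower bound, let $p^*$ be the matrix of the non-repeating walk. Its diagonal is zero and its other entries are $1/(K(K-1))$. Fix $x$, $r$ and $\ell$ as in the previous proof. Apply (11) to the $K!$ relabelled networks with parameters $(x^\tau,r^\tau)$, using a common $\theta$. Network $\tau$ lies in $\mathcal R(s^\tau)$.

The quantities $p$, $a$ and $\omega$ depend only on the plan and on $\ell$. Averaging over $\tau$ therefore has three effects:

- The sum $\sum_k\omega_kx_k^\tau$ becomes $\frac1K\sum_kx_k$.
- The sum $\sum_ka_kr_k^\tau$ becomes $\frac1K\sum_kr_k$.
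- The sum $\sum_{i,j}p_{ij}(x_i^\tau-x_j^\tau)^2$ becomes $(1-\operatorname{tr}p)\sum_{i,j}p^*_{ij}(x_i-x_j)^2$.

Since $\operatorname{tr}p\ge0$, every plan satisfies

$$\frac1{K!}\sum_\tau M\operatorname{Var}_\tau(\hat f)\ge1+\frac2K\sum_kx_k-\frac14\sum_{i,j}p^*_{ij}(x_i-x_j)^2-\frac1{2K}\sum_kr_k-\frac C\ell-\frac{2q}{M\theta^2}. \tag{12}$$

Given $\delta>0$, choose a rational $x$ near the maximizer defining $\Phi(p^*;s)$. Then choose $r_k$ slightly above $2x_k^2/(s_k-1)$, and then $\ell$ large. Apart from its last term, the right side of (12) now exceeds $H_{1-2/K}(s)-\delta$. The last term tends to zero as $M\to\infty$.

So every blind strategy has $\varsigma\ge H_{1-2/K}(s)-\delta$ on at least one of these $K!$ networks. Since $\delta$ is arbitrary, the theorem follows. $\blacksquare$

**Proof of Corollary 1:** Normalize $\|g\|=1$ and put $\sigma_*^2=\min_k\sigma_k^2\ge1$. Letting $s_k\downarrow\sigma_k^2$ in Theorem 2 gives

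$$\varsigma\le K(\sigma_*^2+\kappa)-\kappa\le\big(K+(K-1)\kappa\big)\sigma_*^2 .$$

The constant is $2K-3+2/K$ for $\kappa=1-2/K$, and $2K-1$ for $\kappa=1$.

The networks used for Theorems 3 and 4 have $\sigma_k^2\ge\|g\|^2=1$, so they belong to the class considered. Let $s_K\downarrow1$ and let the other $s_k$ tend to infinity. Then $H_\kappa(s)\to K+(K-1)\kappa$. Theorems 4 and 3 respectively show that the two constants are sharp.

For round robin, Theorem 3 applies with $p$ the symmetrized cycle. Take $x_k=2k(K-k)$ for $0\le k\le K$, identifying $0$ with $K$. In the same limit of profiles, (3) is at least

$$1+\frac2K\sum_{k=1}^Kx_k-\frac1{4K}\sum_{k=1}^K(x_k-x_{k-1})^2=\frac{K^2+2}3.\qquad\blacksquare$$

**Proof of Corollary 2:** The $K!$ networks in the proof of Theorem 4 do not depend on the strategy. Take them in their $\mathbb Z_N$ form and let $\mathcal V$ be the product of their user sets. Let $P_k$ be the tensor product of their $k$-th matrices. It is symmetric with positive entries.

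Let $f^\tau$ be the property of network $\tau$, read from coordinate $\tau$. Under any plan, the samples of $f^\tau$ have the same joint law as on network $\tau$. The claim follows from (12). $\blacksquare$
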